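# Arbitrary estimators with missing covariates: double robustness in every metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that double robustness requires neither a convex loss nor an estimating equation. Suppose that covariates are missing at random, the propensity scores are bounded below, and the imputation model has a bounded density ratio. First, we take any estimator designed for $n$ complete observations, with values in any bounded separable metric space, and convert it into an estimator based on $O(n\log n)$ partially observed records. The new risk is at most $O(\log n)$ times the complete-data risk, plus a polynomially small term. Misspecification enters only through the product of the errors of the two working models. Both logarithms disappear for squared Hilbert norms, for binary classification, and for regression with a convex loss. Second, we determine the limits of such a conversion. The product error is unavoidable in the minimax sense, and the conversion can fail for losses without metric structure. Our construction takes exponential time, and we prove that every black-box construction needs exponentially many calls.

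**MSC2020 subject classifications:** Primary 62D10; secondary 62C20, 62G05.

**Keywords and phrases:** Missing covariates, doubly robust estimators, metric spaces, U-statistics, minimax risk.

## 1. Introduction

An estimator is a rule that turns a sample into a guess about the population. The guess may be a number, a classifier, a curve, a set or a tree, and its quality is usually measured by a distance to the truth. Most guarantees for estimators are proved for samples in which every variable is recorded. In applications, some covariates are often available for only part of the sample. For example, a cohort study may assay a costly biomarker for most cases and for a fraction of the controls. A hospital registry may contain an imaging result only when routine tests led to a referral. In both examples the analyst may have a trusted complete-data method, and would like to keep its guarantee.

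We assume that the covariates are missing at random (MAR). The analyst then has two working models, one for the probability of a complete case and one for the distribution of the missing values. A doubly robust procedure is valid when either model is right. Ideally, when both are wrong, it suffers only from the product of their errors. The standard tool is augmented inverse probability weighting (AIPW; Robins et al., 1994; Scharfstein et al., 1999; Tsiatis, 2006). It assigns negative weights to some imputed observations, and most complete-data methods cannot accept such weights.

In the kernel machine literature, Liu and Goldberg (2020) treated missing responses under the quadratic loss, which stays convex after augmentation. Liu and Goldberg (2023) treated binary classification with missing covariates. They exchanged each negative weight for a flipped label and obtained a convex, doubly robust loss. Their risk bound is governed by the slower of the two nuisance rates, and they left continuous responses and non-monotone patterns open.

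Product-type bounds are known for orthogonal estimating equations (Chernozhukov et al., 2018), orthogonal losses (Foster and Syrgkanis, 2023), stable regressions on pseudo-outcomes (Kennedy, 2023), pairwise moments (Escanciano and Terschuur, 2022), and loss-based generative models (Luedtke and Fukumizu, 2025). Van der Laan et al. (2024) restored convexity for a family of causal risks by adjusting the outcome model. Lower bounds for particular classes of functionals were proved by Robins et al. (2009), Balakrishnan et al. (2023), and Jin and Syrgkanis (2025). Each of these results uses the form of the target or of the method. They leave open whether everything that can be estimated from complete data can also be estimated doubly robustly, and at what cost.

In this paper, we show that it can, at a cost that is at most logarithmic. The construction has three steps. First, we augment the estimator itself in each of its $n$ arguments and average over subsamples. This preserves mean squared error in Hilbert spaces. Second, we take a median of the resulting signed distribution, which preserves all convex losses on the line at once. Third, we use this median to reweight a list of candidate estimates along a sequence of increasing temperatures. The third step gives the main result, Theorem 4.3, which uses only the triangle inequality for the loss and nothing about the estimator.

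We also establish converse results. In every statistical model, the missing-data minimax risk is bracketed by complete-data minimax risks under a perturbation whose size is the product of the two errors. The bounded density ratio cannot be dropped, the theorem does not extend to arbitrary losses, and exponential cost is unavoidable for a black-box method. The results therefore concern what is statistically attainable, and they do not give a fast algorithm. Lastly, we extend the construction to non-monotone patterns.

Several ingredients are borrowed. The first step is a signed form of subsample aggregation (Bühlmann and Yu, 2002), analyzed by the decomposition of Hoeffding (1948). Unbiased correction of a loss for a known corruption is studied by Natarajan et al. (2013) and van Rooyen and Williamson (2015). For known channels, comparisons of mean squared error that pass to products of channels appear in the theory of the less-noisy order (Makur and Polyanskiy, 2018; Polyanskiy and Wu, 2020). That theory is the closest precedent for the first step. The third step uses the stability of the exponential mechanism (McSherry and Talwar, 2007) and the variational formula of PAC-Bayesian analysis (Catoni, 2007). We know of no earlier passage from mean squared error to an arbitrary metric at logarithmic cost.

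Section 2 sets out the notation and assumptions. Section 3 describes the construction, and Section 4 states the theoretical results. Section 5 gives examples, and Section 6 concludes. Computation details and all proofs are in the appendices.

## 2. Notation and preliminaries

Let $Z=(X_1,X_2,Y)$ take values in a product $\mathcal Z$ of standard Borel spaces. Denote its law by $P$, and write $Ph=\int h\,dP$. A *complete-data estimator* is a measurable map $T:\mathcal Z^n\to\Theta$. Randomized estimators are covered by conditioning on the seed, because our upper bounds are affine in the risk of $T$.

The variable $V=(X_1,Y)$ is always observed, while $X_2$ is observed only when an indicator $R$ equals one. We allow an always observed auxiliary variable $U$, which may be absent, and put $W=(U,V)$. The data are independent copies of $(W,R,RX_2)$, called *records*.

**Assumption 1.** *$R$ and $X_2$ are conditionally independent given $W$.*

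Let $\pi^0(w)=\mathrm P(R=1\mid W=w)$, and let $F^0(\cdot\mid w)$ be the conditional law of $X_2$. Denote the working models by $\pi^*$ and $F^*$. We regard them as fixed. If they are fitted on a separate sample, all statements hold conditionally on that sample.

**Assumption 2.** *There are constants $c\in(0,1]$ and $M\ge1$ such that $\pi^0,\pi^*\in[c,1]$, $F^*(\cdot\mid w)\ll F^0(\cdot\mid w)$, and $dF^*/dF^0\le M$.*

Both parts are also used by Liu and Goldberg (2023, Assumption 4 and Theorem 4.2). Define the relative errors

$$a(W)=\frac{\pi^0(W)}{\pi^*(W)}-1,\qquad b(W,X_2)=\frac{dF^*}{dF^0}(X_2\mid W)-1.$$

Since $\mathrm E(b\mid W)=0$, the signed measure

$$\widetilde P=(1+g)P,\qquad g(Z)=-\mathrm E(ab\mid Z),\tag{2.1}$$

has total mass one.

We compare our estimators with $T$ applied to $n$ complete observations from a *reference law* $P^\circ$. This may be any probability measure with $1/2\le dP^\circ/dP\le2$. It appears only in the analysis. Write $\mathrm E^\circ$ for expectation under $(P^\circ)^n$, and put

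$$\chi^2=P^\circ\Big\{\Big(\frac{d\widetilde P}{dP^\circ}-1\Big)^2\Big\},\qquad \Gamma=\exp(2n\chi^2).\tag{2.2}$$

**Remark 2.1.** *Three cases are of interest.*

*(i) If either working model is correct, or if at each $w$ at least one is correct, then $ab=0$. With $P^\circ=P$ we have $\Gamma=1$.*

*(ii) The choice $P^\circ=P$ always gives $\Gamma\le\exp(2n\|ab\|_2^2)$. Thus $\Gamma$ is bounded when the product of the errors is $O(n^{-1/2})$.*

*(iii) If $|ab|\le1/2$, the choice $P^\circ=\widetilde P$ gives $\Gamma=1$, however slowly the errors decrease. The benchmark is then $T$ applied to complete data whose density has been multiplied by $1+g$.*

## 3. Augmented estimators

### 3.1. Augmented mean

For each record, complete or not, draw one imputation $X_2^*\sim F^*(\cdot\mid W)$ and put $Z^*=(X_1,X_2^*,Y)$. Attach to the record the AIPW signed measure

$$\xi=\delta_{Z^*}+\frac{R}{\pi^*(W)}(\delta_Z-\delta_{Z^*}).\tag{3.1}$$

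It is observable and has total mass one.

**Lemma 3.1.** *Under Assumptions 1 and 2, every bounded $h$ satisfies $\mathrm E\,\xi(h)=\widetilde Ph$ and $\mathrm E|\xi(h)|^2\le8Mc^{-2}P^\circ|h|^2$.*

A *batch* consists of $N$ records, where

$$N\ge16Mn/c^2.\tag{3.2}$$

For $T$ with values in a vector space, define its augmented mean on the batch by

$$\mathcal A(T)=\frac{(N-n)!}{N!}\sum_{i_1,\ldots,i_n\ \text{distinct}}\int T(z_1,\ldots,z_n)\,\xi_{i_1}(dz_1)\cdots\xi_{i_n}(dz_n).\tag{3.3}$$

Here $T$ is evaluated only on ordinary unweighted data sets. The negative weights are applied to its outputs.

### 3.2. Augmented median

The augmented mean can leave the range of $T$. For instance, it can turn a probability into a negative number. For real-valued $T$, we therefore put

$$G(s)=\mathcal A(I\{T>s\}),\qquad H(t)=\int_0^t\{G(s)-1/2\}\,ds,$$

and define $\operatorname{Med}(T)$ as the smallest maximizer of $H$.

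The function $G$ need not be monotone. However, it equals one below all the values of $T$ that occur in (3.3), and zero above them. Hence $\operatorname{Med}(T)$ exists and lies between the extreme values. Since $H$ is piecewise linear, $\operatorname{Med}(T)$ is in fact one of the values.

### 3.3. Annealing

Now let $(\Theta,d)$ be a separable metric space with $d\le1$. Fix an integer $J\ge1$, take independent batches numbered $0,\ldots,J$, and put $\beta_j=2^{J-j}$.

1. Apply $T$ to every set of $n$ complete cases of batch 0, arranged in the order of their indices. Call the outputs $\vartheta_1,\ldots,\vartheta_L$. If there is no such set, use one arbitrary point. Then $L\le2^N$. Let $\nu_0$ be uniform on $\{1,\ldots,L\}$.

2. For $j=1,\ldots,J$, define
$$q_j(l\mid t)=\frac{\nu_{j-1}(l)\exp\{-\beta_{j-1}d(t,\vartheta_l)\}}{\sum_{k}\nu_{j-1}(k)\exp\{-\beta_{j-1}d(t,\vartheta_k)\}},\qquad t\in\Theta.$$
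For each $l$, $q_j(l\mid T)$ is a real-valued complete-data estimator. Let $x_j(l)$ be its augmented median on batch $j$, and put $\nu_j(l)=x_j(l)/\sum_kx_j(k)$.

3. Draw $l$ from $\nu_J$ and return $\widehat\theta=\vartheta_l$.

All the weights stay positive, because $q_j(l\mid t)\ge\nu_{j-1}(l)e^{-\beta_{j-1}}$ for every $t$.

**Remark 3.1.** *One could instead embed the list in a Hilbert space and use (3.3) once. The distortion of such an embedding can be of order $\log L$ (Bourgain, 1985; Linial et al., 1995). Here that is of order $n$, which would destroy the rate. Annealing reduces the cost to the order of $\log n$.*

## 4. Theoretical results

In Sections 4.1 and 4.2, Assumptions 1 and 2 and the bound (3.2) are in force, and $P^\circ$ is any reference law.

### 4.1. Quadratic and convex losses

**Theorem 4.1.** *Let $T$ take values in a separable Hilbert space. For every point $\theta$ of that space,*

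$$\mathrm E\|\mathcal A(T)-\theta\|^2\le\Gamma\,\mathrm E^\circ\|T-\theta\|^2.$$

A single term of (3.3) can have variance exponential in $n$. Theorem 4.1 says that averaging over a sample larger by a constant factor removes all of this inflation.

**Theorem 4.2.** *(i) Let $T$ be real-valued. For every lower semicontinuous convex $\Phi:\mathbb R\to[0,\infty]$ that vanishes at some point,*

$$\mathrm E\,\Phi\{\operatorname{Med}(T)\}\le4\Gamma\,\mathrm E^\circ\Phi(T).$$

*(ii) Let $T$ output a predictor $x\mapsto T(x)\in\mathbb R$, jointly measurable in the data and $x=(x_1,x_2)$. Put $\widehat f(x)=\operatorname{Med}\{T(x)\}$. Let $\mathcal R$ be the risk under $P$ for a nonnegative loss that is convex in the prediction and whose conditional risk attains its minimum. Suppose the Bayes risk $\mathcal R^*$ is finite. Then*

$$\mathrm E\,\mathcal R(\widehat f)-\mathcal R^*\le4\Gamma\{\mathrm E^\circ\mathcal R(T)-\mathcal R^*\}.\tag{4.1}$$

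*The same bound holds for the 0-1 loss when $Y$ and $T(x)$ take values in $\{-1,1\}$.*

The predictor $\widehat f$ does not depend on the loss, so (4.1) holds for all these losses simultaneously.

### 4.2. Arbitrary metrics

The following theorem is the main result.

**Theorem 4.3.** *Let $(\Theta,d)$ be any separable metric space with $d\le1$, and let $T:\mathcal Z^n\to\Theta$ be any estimator. The estimator $\widehat\theta$ of Section 3.3 uses $(J+1)N$ records and satisfies, for every $\theta\in\Theta$,*

$$\mathrm E\,d(\widehat\theta,\theta)\le28J\,\Gamma\,\mathrm E^\circ d(T,\theta)+2N2^{-J}+2e^{-n}.\tag{4.2}$$

Take the smallest $N$ allowed by (3.2), and $J=\lceil(k+1)\log_2N\rceil$ for a fixed $k$. Suppose that $T$ has risk $r_n$ under $P$, and that either working model is correct, or merely that $\|ab\|_2=O(n^{-1/2})$. Then $O(n\log n)$ records give risk $O(r_n\log n+n^{-k})$. For larger errors with $|ab|\le1/2$, the same holds with $r_n$ equal to the risk of $T$ under $\widetilde P$.

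**Remark 4.1.** *(i) The construction uses neither a model for $P$ nor the value of $r_n$. It therefore inherits any adaptivity of $T$. (ii) For an unbounded metric, apply the construction to $\min(d/s,1)$. Then $\mathrm P\{d(\widehat\theta,\theta)\ge s\}$ is at most the right-hand side of (4.2), with $d$ replaced by $\min(d/s,1)$.*

### 4.3. Minimax risk

We next show that the perturbation (2.1) is intrinsic to the problem. Let $\mathcal P$ be any set of laws for $Z$, with a nonnegative loss that depends on the estimate and on $P$. Let $U$ take values in $[0,1)$. Suppose that the working models depend only on $V$, and that $2c\le\pi^*\le2/3$. Fix $p\in[1,\infty]$, $\epsilon_1\in(0,1/2]$ and $\epsilon_2\in(0,1]$. Call a function $h$ *$s$-small* if $\|h\|_p\le s\epsilon_2$ and $\|h\|_\infty\le s$.

Let $\mathfrak M_m$ be the minimax risk from $m$ records. The supremum is over all laws satisfying Assumption 1 such that $P\in\mathcal P$, $|a|\le\epsilon_1$, and $b$ exists and is 1-small.

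For the complete-data problem, put $b_P=d(P_V\otimes F^*)/dP-1$. Let $\mathfrak C_m(s)$ be the minimax risk from $m$ complete observations with law $(1+g)P$, the loss being evaluated at $P$. The supremum is over $P\in\mathcal P$ and $g$ such that $\mathrm E(g\mid V)=0$ and both $b_P$ and $g/\epsilon_1$ are $s$-small. In particular, $\|g\|_p\le s\epsilon_1\epsilon_2$. The condition on $b_P$ gives both problems the information carried by $F^*$. Randomized estimators are allowed in both.

**Theorem 4.4.** *For every $\mathcal P$, every loss and every $m$,*

$$\mathfrak M_m\ge\mathfrak C_m(1/3).$$

*Conversely, let $N\ge32n/c^2$. Then $\mathfrak M_N\le\mathfrak C_n(1)$ for a squared Hilbert distance to a parameter $\theta(P)$, and $\mathfrak M_N\le4\mathfrak C_n(1)$ for the excess risks in Theorem 4.2. For a metric loss as in Theorem 4.3,*

$$\mathfrak M_{(J+1)N}\le28J\,\mathfrak C_n(1)+2N2^{-J}+2e^{-n}.$$

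### 4.4. Limits of the conversion

A simpler approach would be to manufacture a few completed data sets and pass them to $T$. The next theorem rules this out, even when the number of records is arbitrarily large.

**Theorem 4.5.** *Let $0<\epsilon\le1/48$ and $n,m,B\ge1$. There is a finite family of data-generating laws with common working models, each satisfying Assumptions 1 and 2 with $c=1/4$ and $M=2$, and with $|a|\le\epsilon$ and $|b|\le2\epsilon$. Each member has an associated set $\mathcal S\subset\mathcal Z^n$, and the following hold.*

*(i) A complete sample from $P$, or from $\widetilde P$, lies in $\mathcal S$ with probability at least $1-2e^{-n\epsilon^2/288}$.*

*(ii) Suppose that a procedure outputs $B$ data sets from $m$ records. For some member, the probability that any of them lies in $\mathcal S$ is at most $2Be^{-n\epsilon^2/72}$.*

*(iii) Suppose that a procedure sees $m$ records and makes $B$ adaptive calls to the black box $T=\theta I_{\mathcal S}$, where $\theta\in\{-1,1\}$. For some member and some $\theta$, it returns $\theta$ with probability at most $1/2+2Be^{-n\epsilon^2/72}$.*

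By (i) and (ii), the task of returning an element of $\mathcal S$ is easy with complete data and infeasible with missing covariates once $n\epsilon^2$ is large. Thus Theorem 4.3 cannot extend to all bounded losses. By (i) and (iii), a black-box conversion needs $\exp\{\Omega(n\epsilon^2)\}$ calls even for a binary parameter. Appendix A attains this order of the exponent for bounded Hilbert-valued estimators.

The linear dependence on $M$ in (3.2) is also necessary.

**Proposition 4.1.** *Let $M\ge2$ be an integer and $n\ge2400M$. There are two laws for $Z$ that can be distinguished from $n$ complete observations with error probabilities at most $0.01$, and that have the following property. Every test based on $m\le nM/6000$ records errs with probability greater than $1/4$ under some law that has one of these two marginals, satisfies Assumptions 1 and 2 with $c=1/4$, and has $ab=0$.*

### 4.5. Non-monotone patterns

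Suppose now that $Z$ has finitely many coordinates, of which a random subset $S$ is observed. The MAR assumption reads $\mathrm P(S=s\mid Z)=\pi^0_s(Z_s)$. Let $\pi_s^*(z_s)\ge0$, with $\sum_s\pi_s^*=1$, be a working mechanism, and let $P^*$ be a working law for $Z$. Assume that both mechanisms give the complete pattern probability at least $c$, that $\pi^0_s\le M\pi_s^*$, and that $1/M\le dP/dP^*\le M$.

Let $\mathrm E_s^*$ denote conditional expectation given $Z_s$ under $P^*$. Let $1+b_s$ be the ratio of the conditional densities of $Z$ given $Z_s$ under $P^*$ and under $P$. We use the information operator of Robins et al. (1994), inverted by successive approximation as in Tsiatis (2006):

$$\mathcal I=\sum_s\pi_s^*\mathrm E_s^*,\qquad \xi(h)=\Big\{\mathrm E_S^*\sum_{i=0}^{k-1}(1-\mathcal I)^ih\Big\}(Z_S).\tag{4.3}$$

Unlike (3.1), this requires exact expectations under the working law.

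**Proposition 4.2.** *Replace (3.1) by (4.3), and (3.2) by $N\ge16M^3n/c$. Then Theorem 4.3 holds, and so do Theorems 4.1 and 4.2 for bounded $T$, with $P^\circ=P$, $\Gamma=\exp(2n\chi^2)$ and*

$$\chi=\frac Mc\Big\|\sum_s(\pi_s^0-\pi_s^*)b_s\Big\|_{L_2(P)}+M(1-c)^k.$$

The first term vanishes when either model is correct. The second is at most $1/n$ when $k\ge c^{-1}\log(Mn)$.

## 5. Examples

In this section $c$ and $M$ are fixed, $N$ is proportional to $n$, and $\|ab\|_2=O(n^{-1/2})$. Hence $\Gamma=O(1)$ with $P^\circ=P$.

**Classification and regression.** By (4.1), any bound on the expected excess risk of a kernel machine, a random forest or a neural network carries over to missing covariates with the same order. This includes rates faster than $n^{-1/2}$, such as those of Audibert and Tsybakov (2007). It also covers least squares, quantile and Huber regression. No additive nuisance term appears, and the training criterion of $T$ need not be convex.

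**Tests.** For a test $T\in\{0,1\}$, apply Theorem 4.2(i) with $\Phi(t)=|t|$ and $\Phi(t)=|1-t|$. Both error probabilities of $\operatorname{Med}(T)$ are at most $4\Gamma$ times those of $T$, in finite samples.

**Regular and irregular parameters.** Suppose that $T=\theta+n^{-1}\sum_i\varphi(Z_i)+e_n$ with $\mathrm E^\circ e_n^2=o(1/n)$. Linearity of $\mathcal A$ and Theorem 4.1 give

$$\mathcal A(T)=\theta+N^{-1}\sum_i\xi_i(\varphi)+o_p(N^{-1/2}).$$

The AIPW expansion is thus recovered without knowledge of $\varphi$. Theorem 4.1 also preserves the mean squared error of estimators with no such expansion, such as estimators of a change point.

**Geometric targets.** Theorem 4.3 covers decision regions under the Hausdorff distance, continuous regression functions under the supremum norm, mixing measures under Wasserstein distances, and trees under edit distances. In each case, after truncation of the metric, a polynomial complete-data rate is retained up to logarithms.

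## 6. Concluding remarks

We showed that, under MAR, positivity and a bounded density ratio, every estimator has a doubly robust version in every metric. The statistical cost is constant for the usual prediction losses and at most logarithmic in general. Special structure, such as the convex loss of Liu and Goldberg (2023), is needed for computation, and Theorem 4.5 shows that no black-box device can replace it.

We do not know whether either logarithm in Theorem 4.3 is necessary. It would also be useful to identify broad classes of estimators for which the augmented median can be approximated in polynomial time.

## Appendix A: Computation details of the augmented mean

**Proposition A.1.** *In Theorem 4.1, suppose that $\|T\|\le1$, $|a|\le1$, $\|b\|_2\le\epsilon$ and $N\ge128Mn/c^2$. For $\eta\in(0,1)$, $\mathcal A(T)$ can be approximated to root mean squared error $\eta$ with $\exp[C\{n\epsilon^2+\log(2/\eta)\}]$ calls to $T$, where $C$ depends only on $c$.*

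*Proof.* We use simulation and extrapolation, in the spirit of Cook and Stefanski (1994). For complex $t$, put

$$\xi^t=\delta_{Z^*}+t\frac{R}{\pi^*}(\delta_Z-\delta_{Z^*}).$$

Using $\xi^t$ in (3.3) gives a polynomial $A(t)=\sum_jA_jt^j$ with $A(1)=\mathcal A(T)$. For $t\in[0,c]$, $\xi^t$ is a probability measure. Given the batch, one call to $T$ then gives an unbiased estimate of $A(t)$ with norm at most one.

Let $|t|=3$. Then $|\xi^t(h)|\le4c^{-1}\{|h(Z)|+|h(Z^*)|\}$. As in the proof of Lemma 3.1,

$$\mathrm E|\xi^t(h)|^2\le64Mc^{-2}P|h|^2,\qquad \mathrm E\,\xi^t(h)-Ph=\mathrm E[\{1-t(1+a)\}bh(Z)].$$

Lemma B.1 below, with $P^\circ=P$ and $\chi=7\epsilon$, gives $\mathrm E\|A(t)\|^2\le e^{98n\epsilon^2}$. Parseval's identity on the circle yields $(\mathrm E\|A_j\|^2)^{1/2}\le3^{-j}e^{49n\epsilon^2}$.

Interpolate $A$ at the nodes $ci/D$, $i=0,\ldots,D$, and evaluate the interpolant at one. The error for the monomial $t^j$ is zero if $j\le D$. Otherwise it is at most $\binom j{D+1}\le2^j$, by the Lagrange remainder formula. The total error in $L_2$ is therefore at most $2(2/3)^De^{49n\epsilon^2}$.

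The absolute values of the interpolation weights sum to at most

$$\sum_{i=0}^D\frac{(D/c)^D}{i!(D-i)!}\le(2e/c)^D.$$

With $B$ calls at each node, the simulation error is at most $(2e/c)^DB^{-1/2}$. Choose $D=\lceil\{49n\epsilon^2+\log(4/\eta)\}/\log(3/2)\rceil$ and $B=\lceil4(2e/c)^{2D}/\eta^2\rceil$. □

## Appendix B: Proofs

### B.1. Proof of Lemma 3.1

*Proof.* Given $W$, the variables $R$, $X_2$ and $X_2^*$ are independent. Also, $\mathrm E(R/\pi^*\mid W)=1+a$ and $\mathrm E\{h(Z^*)\mid W\}=\mathrm E\{(1+b)h(Z)\mid W\}$. Hence

$$\mathrm E\,\xi(h)=\mathrm E[\{(1+a)-a(1+b)\}h(Z)]=\mathrm E\{(1-ab)h(Z)\}=\widetilde Ph.$$

Next, $|\xi(h)|\le c^{-1}\{|h(Z)|+|h(Z^*)|\}$. Since $P\le2P^\circ$,

$$\mathrm E|\xi(h)|^2\le2c^{-2}(1+M)P|h|^2\le8Mc^{-2}P^\circ|h|^2.\qquad\square$$

### B.2. Lemma B.1 and proof of Theorem 4.1

**Lemma B.1.** *Let $\xi_1,\ldots,\xi_N$ be independent copies of a random signed or complex measure $\xi$ of finite variation, with $\xi(1)=1$. Suppose that for all bounded $h$,*

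$$\mathrm E|\xi(h)|^2\le\kappa P^\circ|h|^2,\qquad|\mathrm E\,\xi(h)-P^\circ h|^2\le\chi^2P^\circ|h|^2.\tag{B.1}$$

*If $N\ge2\kappa n$, then every bounded $T$ with values in a separable Hilbert space satisfies*

$$\mathrm E\|\mathcal A(T)\|^2\le e^{2n\chi^2}\mathrm E^\circ\|T\|^2.$$

*Proof.* By summing over an orthonormal basis, we may take $T$ scalar. Symmetrizing $T$ leaves $\mathcal A(T)$ unchanged and does not increase $\mathrm E^\circ|T|^2$, so we may take $T$ symmetric. Its Hoeffding decomposition under $P^\circ$ is

$$T(z)=\sum_{I\subset\{1,\ldots,n\}}h_{|I|}(z_I),\qquad \mathrm E^\circ|T|^2=\sum_{k=0}^nw_k^2,\qquad w_k^2=\binom nk\|h_k\|^2.$$

Each $h_k$ is bounded and symmetric, and has mean zero in each argument.

By (B.1), $h\mapsto\xi(h)$ extends to a bounded operator on $L_2(P^\circ)$. Integration of a bounded function against $k$ independent copies of $\xi$ agrees almost surely with the $k$th tensor power of this operator. This is clear for product functions, and follows in general from the monotone class theorem.

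On the mean-zero subspace, write $\xi(h)=Kh+\Delta h$, where $\Delta h=\mathrm E\,\xi(h)$. Then $Kh$ has mean zero, $\|K\|^2\le\kappa$ and $\|\Delta\|\le\chi$. Use $\xi(1)=1$, expand $(K+\Delta)^{\otimes k}$, and collect the terms with $j$ factors $K$. Since $\binom{N-j}{k-j}/\binom Nk=\binom kj/\binom Nj$, this gives

$$\mathcal A(T)=\sum_{j=0}^n\binom Nj^{-1}\sum_{\substack{I\subset\{1,\ldots,N\}\\|I|=j}}f_j(\xi_I),\qquad f_j=\sum_{k=j}^n\binom nk\binom kj\big(K^{\otimes j}\otimes\Delta^{\otimes(k-j)}\big)h_k.$$

Each $f_j$ has mean zero in each argument, so terms with different $I$ are orthogonal. Therefore

$$\mathrm E|\mathcal A(T)|^2=\sum_{j=0}^n\binom Nj^{-1}\|f_j\|^2.\tag{B.2}$$

The norm of a tensor product of Hilbert space operators is the product of their norms. We also have

$$\binom nk\binom kj=\binom nj\binom{n-j}{k-j},\qquad\kappa^j\binom nj\Big/\binom Nj\le(\kappa n/N)^j\le2^{-j}.$$

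It follows that

$$\begin{aligned}\binom Nj^{-1/2}\|f_j\|&\le\sum_{k=j}^n\Big\{\binom nk\binom kj^2\binom Nj^{-1}\kappa^j\chi^{2(k-j)}\Big\}^{1/2}w_k\\&\le\sum_{k=j}^n\Big\{\binom{n-j}{k-j}(2\chi^2)^{k-j}\Big\}^{1/2}\Big\{\binom kj2^{-k}w_k^2\Big\}^{1/2}.\end{aligned}$$

By the Cauchy–Schwarz inequality, the square of the last sum is at most

$$(1+2\chi^2)^n\sum_{k=j}^n\binom kj2^{-k}w_k^2.$$

Substitute this in (B.2) and use $\sum_j\binom kj2^{-k}=1$. □

*Proof of Theorem 4.1.* By Lemma 3.1 and the Cauchy–Schwarz inequality, (B.1) holds with $\kappa=8M/c^2$ and with $\chi$ as in (2.2). Since $\mathcal A(T)-\theta=\mathcal A(T-\theta)$, Lemma B.1 proves the result for bounded $T$. In general, apply the lemma to $(T-\theta)I\{\|T-\theta\|\le k\}$ and let $k\to\infty$. The expression (3.3) is a finite sum, so Fatou's lemma completes the proof. □

### B.3. Proof of Theorem 4.2

*Proof.* (i) Put $t=\operatorname{Med}(T)$ and fix $u\in\mathbb R$. If $t>u$, then $H(t)\ge H(u)$ gives

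$$\frac{t-u}2\le\int_u^tG(s)\,ds\le(t-u)^{1/2}\Big\{\int_u^tG(s)^2ds\Big\}^{1/2}.$$

Thus $(t-u)_+\le4\int_u^\infty G(s)^2ds$ in all cases. Theorem 4.1 with $\theta=0$ gives $\mathrm E\,G(s)^2\le\Gamma\,\mathrm E^\circ I\{T>s\}$. Integrating over $s$,

$$\mathrm E(t-u)_+\le4\Gamma\,\mathrm E^\circ(T-u)_+.\tag{B.3}$$

If $t<u$, then $H(t)\ge H(u)$ gives $(u-t)/2\le\int_t^u\{1-G(s)\}ds$. Since $1-G(s)=\mathcal A(I\{T\le s\})$, the same argument yields

$$\mathrm E(u-t)_+\le4\Gamma\,\mathrm E^\circ(u-T)_+.\tag{B.4}$$

A finite convex $\Phi\ge0$ with $\Phi(\theta)=0$ has a representation

$$\Phi(x)=\int_{[\theta,\infty)}(x-u)_+\,\mu_+(du)+\int_{(-\infty,\theta]}(u-x)_+\,\mu_-(du)$$

with nonnegative measures $\mu_\pm$. Integrating (B.3) and (B.4) proves the claim for such $\Phi$. A general $\Phi$ is the increasing limit, as $k\to\infty$, of the finite convex functions $\inf_y\{\Phi(y)+k|x-y|\}$. These are nonnegative and vanish at $\theta$, so monotone convergence applies.

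(ii) Let $\Phi_x(t)$ be the conditional risk of predicting $t$ at $x$, minus its minimum. It is convex, and it is lower semicontinuous by Fatou's lemma. Apply (i) for each $x$ and integrate over $x$. For the 0-1 loss, $\widehat f(x)\in\{-1,1\}$, and we use

$$\Phi_x(t)=\tfrac12\,|2\mathrm P(Y=1\mid x)-1|\,|t-f_{\rm opt}(x)|,$$

where $f_{\rm opt}$ is the Bayes classifier. □

### B.4. Proof of Theorem 4.3

*Proof.* Fix $\theta$. Put $r=\mathrm E^\circ d(T,\theta)$ and $d_l=d(\theta,\vartheta_l)$, and define

$$\Psi_j=-\frac1{\beta_j}\log\sum_l\nu_j(l)e^{-\beta_jd_l}\in[0,1].$$

We show that $\Psi_0$ is small, that each batch increases the expectation of $\Psi_j$ by at most $16\Gamma r$, and that $\Psi_J$ controls the risk.

*Step 1: the initial list.* For the analysis only, mark each record of batch 0 independently with probability

$$\frac{cR}{2\pi^0(W)}\frac{dP^\circ}{dP}(Z)\le1.$$

By Assumption 1, the probability that a record is marked and $Z\in A$ equals $cP^\circ(A)/2$. Given the marks, the marked observations are therefore complete cases drawn independently from $P^\circ$.

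The number of marks is binomial with mean $Nc/2\ge8n$. By Chernoff's bound, it is less than $n$ with probability at most $e^{-n}$. Otherwise, the value of $T$ on the first $n$ marked observations belongs to the list. Thus $\mathrm E\min_ld_l\le r+e^{-n}$. Since $\nu_0$ is uniform and $L\le2^N$,

$$\mathrm E\Psi_0\le r+e^{-n}+N2^{-J}\log2.\tag{B.5}$$

*Step 2: one batch.* Write KL for the Kullback–Leibler divergence. For positive probability vectors $q$ and $\nu$, Jensen's inequality gives

$$-\frac1\beta\log\sum_l\nu(l)e^{-\beta d_l}\le\sum_lq(l)d_l+\frac1\beta\mathrm{KL}(q\,\|\,\nu),\tag{B.6}$$

with equality when $q(l)\propto\nu(l)e^{-\beta d_l}$.

Condition on batches $0,\ldots,j-1$, and take $q=q_j(\cdot\mid\theta)$. The equality case for $(\nu_{j-1},\beta_{j-1})$ shows that $\sum_lq(l)d_l\le\Psi_{j-1}$. Applying (B.6) to $(\nu_j,\beta_j)$ then gives

$$\Psi_j\le\Psi_{j-1}+\beta_j^{-1}\mathrm{KL}(q\,\|\,\nu_j).\tag{B.7}$$

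Define $\Phi_l(x)=q(l)\log\{q(l)/x\}-q(l)+x$ for $x>0$, and $\Phi_l(x)=\infty$ otherwise. This function is nonnegative, convex and lower semicontinuous, and it vanishes at $q(l)$. Since $\log y\le y-1$,

$$\mathrm{KL}(q\,\|\,\nu_j)=\sum_lq(l)\log\frac{q(l)}{x_j(l)}+\log\sum_lx_j(l)\le\sum_l\Phi_l\{x_j(l)\}.$$

Batch $j$ is independent of the earlier batches, which determine $\Phi_l$ and the map $q_j$. Applying Theorem 4.2(i) to each $l$,

$$\begin{aligned}\mathrm E\{\mathrm{KL}(q\,\|\,\nu_j)\mid\text{earlier batches}\}&\le4\Gamma\sum_l\mathrm E^\circ\Phi_l\{q_j(l\mid T)\}\\&=4\Gamma\,\mathrm E^\circ\mathrm{KL}\{q_j(\cdot\mid\theta)\,\|\,q_j(\cdot\mid T)\}.\end{aligned}$$

By the triangle inequality, replacing $\theta$ by $t$ changes the numerator and the denominator of $q_j$ each by a factor of at most $\exp\{\beta_{j-1}d(t,\theta)\}$. The last divergence is therefore at most $2\beta_{j-1}d(T,\theta)$. Since $\beta_{j-1}=2\beta_j$, (B.7) yields

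$$\mathrm E\Psi_j\le\mathrm E\Psi_{j-1}+16\Gamma r.\tag{B.8}$$

*Step 3: the output.* Since $\beta_J=1$ and $0\le d_l\le1$,

$$\Psi_J\ge\sum_l\nu_J(l)(1-e^{-d_l})\ge(1-e^{-1})\sum_l\nu_J(l)d_l.$$

Combining this with (B.5), (B.8) and $(1-e^{-1})^{-1}<1.6$,

$$\mathrm E\,d(\widehat\theta,\theta)\le1.6\big\{(16J\Gamma+1)r+e^{-n}+N2^{-J}\log2\big\}.$$

This implies (4.2), because $J\Gamma\ge1$. □

### B.5. Proof of Theorem 4.4

*Proof. Upper bounds.* Each law in the missing-data problem satisfies Assumption 2 with $M=2$. The law of $Z^*$ is $P_V\otimes F^*$, so $b_P=\mathrm E(b\mid Z)$. Conditional expectation contracts both norms. Hence $b_P$ and $g/\epsilon_1$ are 1-small, for $g$ as in (2.1). Moreover, $\mathrm E(g\mid V)=0$ and $|g|\le1/2$. Thus $(P,g)$ belongs to the complete-data problem with $s=1$. Apply Theorems 4.1–4.3 to a nearly minimax $T$, with $P^\circ=\widetilde P$ and $\Gamma=1$.

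*Lower bound.* We use rapidly oscillating nuisance functions, following Robins and Ritov (1997) and Robins et al. (2009). Fix $(P,g)$ in the complete-data problem with $s=1/3$, and put $\gamma=g/\epsilon_1$.

Divide $[0,1)$ into $D$ equal intervals. On each interval, let $\sigma$ equal a sign on the left half and the opposite sign on the right half. Take $U$ uniform and independent of $V\sim P_V$, and set

$$F^0(dx_2\mid u,v)=\{1+\sigma(u)\gamma(z)\}P(dx_2\mid v),\qquad\pi^0(u,v)=\pi^*(v)\{1+\epsilon_1\sigma(u)\}.$$

The law of $Z$ is $P$, and $|a|=\epsilon_1$. Since $|\gamma|\le1/3$,

$$|b|=\Big|\frac{b_P-\sigma\gamma}{1+\sigma\gamma}\Big|\le\frac32(|b_P|+|\gamma|),$$

so $b$ is 1-small. All these laws belong to the missing-data problem.

Choose the $D$ signs independently and uniformly. Condition on $U_1,\ldots,U_m$, and suppose that they fall in distinct intervals. This event has probability at least $1-m^2/D$. After averaging over the signs, the records are independent. The complete part of each has subprobability law $\pi^*(1+g)P$, and the incomplete part has subprobability law $(1-\pi^*)P_V$.

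This conditional experiment can be simulated from $m$ complete observations with law $(1+g)P$. Draw the $U_i$ independently of the observations, conditioned to lie in distinct intervals, and hide $X_2$ with probability $1-\pi^*(V)$. The simulation uses neither $P$ nor $g$. Since the loss is nonnegative, $(1-m^2/D)\,\mathfrak C_m(1/3)\le\mathfrak M_m$. Let $D\to\infty$. □

### B.6. Proof of Theorem 4.5

*Proof.* Let $X_1$ be uniform on $[0,1)$, let $X_2\in\{-1,1\}$, and let $Y$ and $U$ be constant. Take $\pi^*=1/2$ and $F^*$ uniform. Divide $[0,1)$ into $D$ equal cells, and let $\sigma$ and $\tau$ be sign functions that are constant on cells. Set

$$\pi^0(x_1)=\frac{1+\epsilon\sigma(x_1)}2,\qquad F^0(x_2\mid x_1)=\frac{1+\epsilon\tau(x_1)x_2}2.$$

Then $|a|=\epsilon$ and $|b|\le2\epsilon$. The family consists of the choices with $|\int\sigma|\le\epsilon/8$. Put

$$h(z)=2\tau(x_1)x_2-\sigma(x_1)\in[-3,3].$$

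Let $\mathcal S$ be the set of $n$-tuples that occupy distinct cells and on which the average of $h$ is at least $3\epsilon/2$.

(i) We have $Ph\ge2\epsilon-\epsilon/8$ and $|\widetilde Ph-Ph|\le6\epsilon^2\le\epsilon/8$. Under either law, the mean of $h$ is thus at least $7\epsilon/4$. By Hoeffding's inequality, the probability of falling outside $\mathcal S$ is at most $e^{-n\epsilon^2/288}+n^2/D$. Take $D$ large.

(ii) Give the $2D$ signs independent uniform priors. With probability at least $1-m^2/D$, the records occupy distinct cells. Given such data, the pairs $(\sigma,\tau)$ in different cells are independent. Their posterior means are as follows:

- $(0,0)$ in a cell with no record;
- $(-\epsilon,0)$ in a cell with an incomplete record;
- $(\epsilon,\epsilon X_2)$ in a cell with a complete record.

In each case, the posterior mean of $h(z)$ is at most $\epsilon$ for every $z$ in the cell. By Hoeffding's inequality, any tuple chosen from the data and independent randomness belongs to $\mathcal S$ with posterior probability at most $e^{-n\epsilon^2/72}$.

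The prior probability that one of $B$ tuples belongs to $\mathcal S$ is therefore at most $Be^{-n\epsilon^2/72}+m^2/D$. The prior probability of the family tends to one as $D\to\infty$. For large $D$, the average success probability over the family is hence at most $2Be^{-n\epsilon^2/72}$, and some member satisfies this bound.

(iii) Run the procedure with every call answered by zero. Its queries form $B$ data sets as in (ii). Unless one of them lies in $\mathcal S$, this run coincides with the true run for both values of $\theta$, and its answer is wrong for at least one of them. The claim follows from (ii). □

### B.7. Proof of Proposition 4.1

*Proof.* Let $V$ be constant, $X_2\in\{0,1\}$, and $U$ uniform on $[0,1)$. Take $\pi^*=1/4$ and $F^*$ uniform, and put $\alpha=(2400M/n)^{1/2}\le1$. Divide $[0,1)$ into $D$ groups of $M$ equal cells, and select one cell in each group. Under hypothesis $k\in\{0,1\}$:

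- on selected cells, $F^0=F^*$ and $\pi^0=\{1+(1-k)\alpha\}/4$;
- on other cells, $\pi^0=1/4$ and $F^0$ is Bernoulli with mean $\frac1{2M}+\frac{k\alpha}{2(M-1)}\le\frac34$.

Then $ab=0$ and Assumption 2 holds. The marginal means $p_k$ of $X_2$ satisfy $p_1-p_0=\alpha/(2M)$ and $p_k\le3/(2M)$. By Chebyshev's inequality, comparing the complete-data mean with the midpoint errs with probability at most $24M/(n\alpha^2)=0.01$.

Now select the cells independently and uniformly. Given that the $U_i$ lie in distinct groups, the pairs $(R,RX_2)$ are independent with a common law $Q_k$. Both laws give probability $p_1/4$ to $(1,1)$. They differ by $\alpha/(4M)$ at each of the other two outcomes. Hence

$$\mathrm{KL}(Q_0\,\|\,Q_1)\le\sum_o\frac{\{Q_0(o)-Q_1(o)\}^2}{Q_1(o)}\le\frac{\alpha^2}{16M^2}\Big(\frac43+16\Big)=\frac{2600}{nM}.$$

For $m\le nM/6000$, Pinsker's inequality bounds the total variation distance between $Q_0^m$ and $Q_1^m$ by $0.47$. The average error of any test is then at least $0.265(1-m^2/D)$, which exceeds $1/4$ for large $D$. □

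### B.8. Proof of Proposition 4.2

*Proof.* On $L_2(P^*)$ we have

$$\langle u,\mathcal Iv\rangle=\sum_sP^*\{\pi_s^*(\mathrm E_s^*u)(\mathrm E_s^*v)\}.$$

Thus $\mathcal I$ is self-adjoint. The complete pattern gives $\mathcal I\ge c$, and Jensen's inequality gives $\mathcal I\le1$. Since $\mathcal I$ is a Markov kernel, (4.3) defines a finite signed measure with $\xi(1)=1$.

Put $u=\sum_{i<k}(1-\mathcal I)^ih$. For $\lambda\in[c,1]$ we have $0\le\sum_{i<k}(1-\lambda)^i\le1/\lambda$. By the spectral theorem,

$$\mathrm E\,\xi(h)^2=\sum_sP\{\pi_s^0(\mathrm E_s^*u)^2\}\le M^2\langle u,\mathcal Iu\rangle\le\frac{M^2}cP^*h^2\le\frac{M^3}cPh^2.$$

Next, $\sum_s(\pi_s^0-\pi_s^*)=0$, and the $s$th term depends only on $z_s$. Therefore

$$\mathrm E\,\xi(h)-P\mathcal Iu=\sum_sP\{(\pi_s^0-\pi_s^*)(1+b_s)u\}=P\Big\{u\sum_s(\pi_s^0-\pi_s^*)b_s\Big\}.$$

Finally, $h-\mathcal Iu=(1-\mathcal I)^kh$. The spectral bounds and the equivalence of the two norms give

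$$\|u\|_{L_2(P)}\le\frac Mc\|h\|_{L_2(P)},\qquad\|h-\mathcal Iu\|_{L_2(P)}\le M(1-c)^k\|h\|_{L_2(P)}.$$

Hence (B.1) holds with $P^\circ=P$, $\kappa=M^3/c$ and the stated $\chi$.

For bounded $T$, the augmented median still exists and lies in every closed interval containing the range of $T$. For binary $T$, it is one of the two values. The proofs in B.2–B.4 now apply, with $\pi^0$ in Step 1 of B.4 replaced by the probability of the complete pattern. □
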